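# Removing Memory from Momentum Gradient Descent: Tight Bounds on the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida showed that heavy-ball momentum (HB) is plain gradient descent on a modified loss, and they approximated the gradient of that loss with error $O(h^R)$ in the step size $h$. We determine how many gradient evaluations such an approximation needs when the momentum buffer is unavailable. For losses with $R+1$ bounded derivatives the answer is $\Theta(R\log R)$, although $R$ evaluations suffice to follow gradient flow to the same order. With fewer derivatives no bounded number suffices, and we find the exact leading term of the cost as $h\to0$. We do the same for mini-batch HB, where the cost is unbounded even for convex quadratics. At a fixed step size, accuracy $\varepsilon$ costs $\Theta(\log^2(1/\varepsilon))$ evaluations. All lower bounds hold for adaptive randomized algorithms with exact arithmetic.

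## 1 Introduction

Fix $\beta\in(0,1)$. Given losses $L^{(n)}\colon\mathbb R^d\to\mathbb R$ and a step size $h$, HB is the iteration
$$v^{(n+1)}=\beta v^{(n)}-\nabla L^{(n)}(\theta^{(n)}),\qquad \theta^{(n+1)}=\theta^{(n)}+hv^{(n+1)} .$$
Cattaneo and Shigida [CS, Section 2] eliminate the buffer $v^{(n)}$ and write a step as
$$\theta^{(n+1)}=\theta^{(n)}-\frac h{1-\beta}\,g, \tag{1.1}$$
where $g$ is the gradient of a modified loss at $\theta^{(n)}$. In the full-batch case $L^{(n)}\equiv L$, this holds on the invariant manifold of Kovachki and Stuart [KS]. In the mini-batch case it holds for $v^{(0)}=0$, with a loss that depends on $n$. For full-batch losses with $\max(R+1,4)$ bounded derivatives, they approximate $g$ with error $O(h^R)$ by a sum over rooted trees, whose number of terms is exponential in $R$ [CS, Section 5].

HB itself obtains $g$ from its buffer and one gradient evaluation. We ask how close a memoryless approximation can come to this cost. We allow any procedure that receives the current iterate and queries losses and gradients at points of its choice. Throughout,
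$$\Lambda:=\frac{\log(1/h)}{\log(1/\beta)}$$
is the number of steps over which the memory decays by a factor $h$.

### 1.1 Smooth Losses

**Contribution 1.** Theorem 3.1 gives an explicit formula that attains error $O(h^R)$ with at most $3R\log_2(2R)$ gradient evaluations. It also shows that every algorithm needs $\Omega(R\log R)$ evaluations, however smooth the loss is.

The closest earlier algorithms are those of Gear, Kaper, Kevrekidis and Zagaris [GKKZ]. They locate a point of a slow manifold to order $R$ by iterating simulations of about $R$ steps each, and they do not consider lower bounds. Our formula combines simulations of different lengths by precision doubling, as in power series computation [BK]. It runs HB backward, an idea used in [MDA].

The closest earlier lower bounds are Butcher's barriers for explicit Runge–Kutta methods [Bu]; see [HH] for a recent construction with about $R^2/4$ stages. Those barriers assume coefficients independent of $h$, and they disappear in our model (Remark 3.2). The logarithm in Contribution 1 is therefore caused by memory. To prove it, we pass to power series as in the theory of border rank [BCS], and sum over dyadic scales as in the information transfer method of Pătraşcu and Demaine [PD]. We know of no earlier lower bound on the cost of evaluating a modified loss.

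### 1.2 Limited Smoothness and Mini-Batches

**Contribution 2.** If only $k+1$ derivatives are bounded and $R>k$, Theorem 4.1 shows that error $O(h^R)$ costs
$$(1+o(1))\,\Lambda\sum_{a\ge1}(R-ak)_+$$
evaluations. For mini-batch HB and integer $R$, the cost is $(1+o(1))\,\Lambda R(R+1)/2$ at every level of smoothness.

Thus the $R+1$ derivatives assumed in [CS, Section 5] for $R\ge3$ are exactly what a formula of bounded cost requires. This remains true if each query returns derivatives of all orders (Remark 4.3).

### 1.3 Fixed Step Size

**Contribution 3.** For each fixed step size below the threshold of [CS, Section 2.2], Theorem 4.1 shows that accuracy $\varepsilon$ costs $\Theta(\log^2(1/\varepsilon))$ evaluations.

The examples behind Contributions 2 and 3 place one tridiagonal quadratic at each past iterate. Such quadratics and hidden rotations are standard in oracle complexity [NY]. We borrow the use of one chain per component from finite-sum lower bounds [AB], and random rotations from [WS].

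### 1.4 Organization

Section 2 expresses $g$ through a fixed point equation and reduces general algorithms to linear spans. Section 3 treats smooth losses, and Section 4 treats the other regimes. The Appendix contains three technical proofs.

### 1.5 Technical Background and Notation

We translate the current iterate to the origin. Norms are Euclidean (operator) norms, except that a matrix-valued parameter carries the Frobenius norm. For an integer $k\ge1$, let $\mathcal F_k$ consist of the losses $L\in C^{k+1}(\mathbb R^d)$, in any dimension $d$, such that
$$\|\nabla L(0)\|\le1,\qquad \sup_\theta\|\nabla^iL(\theta)\|\le1\quad(2\le i\le k+1).$$
Other bounds reduce to these by rescaling $L$ and $h$. We always assume $h<h_*:=(1-\sqrt\beta)^2$.

A *query* returns the value and gradient of the loss at one point. Let $Q_k(h,\varepsilon)$ be the least $Q$ with the following property. In every dimension, some adaptive randomized algorithm makes at most $Q$ queries and, for each $L\in\mathcal F_k$, returns a vector within $\varepsilon$ of $g$ with probability at least $2/3$. Measurable computation between queries is free. Define $Q^{(n)}_k(h,\varepsilon)$ likewise for mini-batch losses $L^{(0)},\dots,L^{(n)}\in\mathcal F_k$, where each query selects one batch. All our upper bounds are deterministic.

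We fix a smooth cutoff $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and has compact support in $(-\frac12,\frac12)$.

We use one standard fact about semialgebraic sets. Suppose that finitely many polynomial inequalities in $(h,c)\in\mathbb R\times\mathbb R^s$ have solutions for arbitrarily small $h>0$. Then they have a solution $c(h)$ for all small $h>0$ whose coordinates are convergent Laurent series in $h^{1/N}$, for some integer $N$. This is semialgebraic choice followed by Puiseux expansion [vdD, BPR].

## 2 Exact Reductions

### 2.1 The History Equation

Index the past by its age $j\ge0$. In the full-batch case put $f_j=\nabla L$. In the mini-batch case put $f_j=\nabla L^{(n-j)}$ for $j\le n$ and $f_j=0$ for $j>n$. For a sequence $y=(y_j)_{j\ge0}$, define
$$G(j,i)=\sum_{l=1}^{\min(i,j)}\beta^{i-l},\qquad (Gy)_j=\sum_{i\ge0}G(j,i)y_i,$$
$$b(y)=(1-\beta)\sum_{j\ge0}\beta^jy_j,\qquad \Psi(y)_j=f_j\big(h(Gy)_j\big).$$
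For $\omega\in(\beta,1)$, put $\|y\|_\omega=\sum_j\omega^j\|y_j\|$ and $\kappa_\omega=[(1-\omega)(1-\beta/\omega)]^{-1}$. The next lemma is a Lyapunov–Perron description of (1.1).

**Lemma 2.1.** If $h\kappa_\omega<1$, then $\Psi$ is an $h\kappa_\omega$-contraction in $\|\cdot\|_\omega$. Its fixed point $y^*$ does not depend on $\omega$, and every $y$ of finite norm satisfies
$$\|b(y)-b(y^*)\|\le\|y-y^*\|_\omega\le\frac{\|\Psi(y)-y\|_\omega}{1-h\kappa_\omega}. \tag{2.1}$$
In both settings of [CS, Section 2], $g=b(y^*)$.

*Proof.* Each $f_j$ is $1$-Lipschitz, $\|\Psi(0)\|_\omega\le1/(1-\omega)$, and
$$\sum_j\omega^jG(j,i)=\sum_{l=1}^i\frac{\beta^{i-l}\omega^l}{1-\omega}\le\kappa_\omega\omega^i .$$
This gives the contraction and (2.1). The spaces are nested in $\omega$, so their fixed points agree.

The memoryless maps of [CS] are bijections, so the current iterate $x_0=0$ has a past $x_1,x_2,\dots$. Put $y_j=f_j(x_j)$ and $m_j=\sum_{i\ge j}\beta^{i-j}y_i$. In the full-batch case the gradients and the buffer are bounded on the invariant manifold. In the mini-batch case the buffer starts at zero, and we set $x_j=x_n$ for $j>n$. Unrolling HB therefore gives $x_j-x_{j-1}=hm_j$, so $x=hGy$ and $y=y^*$. The next iterate is $-hm_0=-hb(y^*)/(1-\beta)$. ∎

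Since $\kappa_{\sqrt\beta}=1/h_*$, we take $g=b(y^*)$ as the definition for all $h<h_*$.

On polynomials in $j$, the operator $G$ raises the degree by exactly one, and $G1=j/(1-\beta)$. Write
$$(\Delta x)(j)=(1+\beta)x(j)-x(j-1)-\beta x(j+1).$$
The identity $(Gp)(j)-(Gp)(j-1)=\sum_{i\ge0}\beta^ip(j+i)$ gives
$$\Delta Gp=p,\qquad (Gp)(0)=0,\qquad (Gp)(-1)=-\frac{b(p)}{1-\beta}. \tag{2.2}$$

### 2.2 From Algorithms to Spans

Our examples have parameters $(t,X)\in\mathbb R\times\mathbb R^{d_1\times d_2}$. Only the first column of $X$ is relevant. The other columns prevent random queries from finding it.

**Lemma 2.2.** Fix $\gamma\in\mathbb R^{d_1}$ and a set $\mathcal S$ of pairs $(B,c)\in\mathbb R^{d_1\times d_1}\times\mathbb R^{d_1}$. Suppose that for each $d_2$ there is a loss, or a family of mini-batch losses, in $\mathcal F_k$ such that:

1. every gradient has $X$-part $BX+ce_1^\top$, with $(B,c)\in\mathcal S$ depending measurably on the query;
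2. the $X$-part of $g$ is within $\varepsilon$ of $\gamma e_1^\top$.

If $Q$ queries suffice for accuracy $\varepsilon$, then there are $(B_q,c_q)\in\mathcal S$ and subspaces
$$S_0=\{0\},\qquad S_q=S_{q-1}+\mathbb R\,(B_qv_q+c_q),\quad v_q\in S_{q-1},$$
such that $\operatorname{dist}(\gamma,S_Q)\le4\varepsilon$.

The proof is in Appendix A.

## 3 Smooth Losses

### 3.1 Main Bound

**Theorem 3.1.** Let $R\ge1$ be an integer.

(a) There is an explicit Runge–Kutta formula
$$Y_q=\nabla L\Big(h\sum_{i<q}a_{qi}Y_i\Big),\qquad \hat g=\sum_qb_qY_q$$
with at most $3R\log_2(2R)$ stages such that $\|\hat g-g\|\le Ch^R$ for all $L\in\mathcal F_R$ and $h\le h_*/2$. The coefficients and $C$ depend only on $\beta$ and $R$.

(b) For every $k\ge1$, every $C>0$ and all sufficiently small $h$,
$$Q_k(h,Ch^R)\ge\frac{R(\log_2R-9)}{256}.$$

**Remark 3.2.** For $L\in\mathcal F_R$, the gradient flow $\theta(t)$ started at $0$ can be computed at time $h$ with error $O(h^{R+1})$ from $R$ queries. The device is to let the nodes coalesce, as in [On]. Put $c_1=-\nabla L(0)$, $P_a(t)=\sum_{i\le a}c_it^i$, and
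$$c_{a+1}=-\frac{\nabla L(P_a(\delta_a))+P_a'(\delta_a)}{(a+1)\delta_a^a},\qquad\delta_{R-1}=h^R,\quad\delta_{a-1}=\delta_a^{a+1}.$$
By induction, $c_{a+1}$ differs from the corresponding Taylor coefficient of $\theta$ by $O(\delta_a+\delta_{a-1}\delta_a^{-a})=O(\delta_a)$. Hence $P_R(h)=\theta(h)+O(h^{R+1})$.

### 3.2 Construction of the Formula

We first work with formal power series in $h$. Let $f$ be the Taylor polynomial of $\nabla L$ at $0$ of degree $R-1$. Let $\mathcal A$ consist of the series $\sum_{i\ge0}h^ia_i(j)$ in which $a_i$ is a polynomial of degree at most $i$, with scalar, vector or matrix coefficients. This class is closed under products and under $hG$. The equation $z=hGf(z)$ therefore has a unique solution $z\in\mathcal A$. It satisfies $z(0)=0$ and $\Delta z=hf(z)$.

**Lemma 3.3.** Let $e\ge1$ and $x_j=z(j)+O(h^e)$ for $j=0,1$. Continue the sequence by running HB backward:
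$$\beta x_{j+1}=(1+\beta)x_j-x_{j-1}-hf(x_j). \tag{3.1}$$
Then there are $p,\tilde p\in h^e\mathcal A$ such that, for all $j\ge0$,
$$x_j=z(j)+p(j)+\beta^{-j}\tilde p(j)+O(h^{2e}).$$

*Proof.* The difference $w=x-z$ is $O(h^e)$ and satisfies $\Delta w=h\nabla f(z)w+O(h^{2e})$ for $j\ge1$. Modulo $h^{2e}$, it thus equals the solution of the linear recurrence with the same two initial values.

We claim that the coefficient of $h^{e+i}$ in that solution is a polynomial plus $\beta^{-j}$ times a polynomial, both of degree at most $i$. By induction on $i$, its forcing term has this form with degrees less than $i$, because $\nabla f(z)\in\mathcal A$. The characteristic roots $1$ and $1/\beta$ of $\Delta$ are simple, so solving raises each degree by at most one. ∎

*Proof of Theorem 3.1(a).* For each power of two $n$, we construct a procedure $\mathsf A_n$ acting on polynomials $u(j)$ such that, for every integer $r\ge0$,
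$$u\in z+h^r\mathcal A+O(h^{r+n})\quad\Longrightarrow\quad\mathsf A_n(u)=z+O(h^{r+n}). \tag{3.2}$$
For $n=1$ the leading error is constant in $j$, so $\mathsf A_1(u)=u-u(0)$ works. Define $\mathsf A_{2n}(u)$ as follows.

1. Compute $u_1=\mathsf A_n(u)$.
2. Starting from $x_0=u_1(0)$ and $x_1=u_1(1)$, compute $x_2,\dots,x_{3n-1}$ by (3.1).
3. Find polynomials $\pi,\tilde\pi$ of degrees less than $2n$ and $n$ such that $x_j-u(j)=\pi(j)+\beta^{-j}\tilde\pi(j)$ for $0\le j<3n$.
4. Return $\mathsf A_n(u+\pi)$.

The sequences in step 3 are the solutions of a linear recurrence of order $3n$. The interpolation is therefore unique, and it is a linear map independent of $h$.

Suppose $u\in z+h^r\mathcal A+O(h^{r+2n})$. Then $u_1=z+O(h^{r+n})$, and Lemma 3.3 with $e=r+n$ gives
$$x_j-u(j)=(z+p-u)(j)+\beta^{-j}\tilde p(j)+O(h^{r+2n}).$$
Modulo $h^{r+2n}$, the two polynomials on the right have degrees less than $2n$ and $n$. Hence $u+\pi=z+p+O(h^{r+2n})$, with $p\in h^{r+n}\mathcal A$. Applying (3.2) with $r+n$ in place of $r$ completes the induction.

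The number of evaluations satisfies $T(1)=0$ and $T(2n)=2T(n)+3n-2$, so $T(n)\le\frac32n\log_2n$. Choose a power of two $n\in[R+1,2R]$. The input $u=0$ satisfies the hypothesis of (3.2) with $r=0$. By (2.2),
$$\hat g:=-\frac{1-\beta}h\,\mathsf A_n(0)(-1)=b(f(z))+O(h^R)$$
as formal series. Every evaluation point is $h$ times a fixed linear combination of earlier evaluations, so this is a formula of the stated form.

Now run the formula with $\nabla L$ in place of $f$. Let $\hat y$ be the part of $f(z)$ of order less than $R$ in $h$. Each stage is a $C^R$ function of $h\in[0,1]$ whose derivatives are bounded in terms of $\beta$ and $R$. Its Taylor coefficients of order less than $R$ are the formal ones. Thus $\hat g=b(\hat y)+O(h^R)$ uniformly on $\mathcal F_R$.

Similarly, $\Psi(\hat y)_j-\hat y_j$ vanishes to order $R$ at $h=0$, and its $R$th derivative is bounded by a polynomial in $j$. Hence $\|\Psi(\hat y)-\hat y\|_{\sqrt\beta}=O(h^R)$, and (2.1) gives $g=b(\hat y)+O(h^R)$. ∎

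### 3.3 The Lower Bound

We convert an algorithm into a decreasing chain of modules, with one step per query. We then show that each of about $\log_2R$ scales accounts for $\Omega(R)$ steps of the chain.

We may assume $R>512$. Put $P=\lfloor R/2\rfloor$. Suppose that, for a fixed integer $Q$, we have $Q_k(h,Ch^R)\le Q$ for arbitrarily small $h$. It suffices to bound this $Q$ from below. Let $K$ denote multiplication by $j$.

**Lemma 3.4.** There are a ring $\mathcal O=\mathbb R[[h^{1/N}]]$ and $\mathcal O$-modules
$$\mathcal O[j]\supseteq E_0\supseteq E_1\supseteq\dots\supseteq E_Q\supseteq h^P\mathcal O[j]$$
with the following properties, where $E_{Q+1}:=E_Q$:

1. each $E_{q-1}/E_q$ is generated by one element;
2. $h^{a+1}K^aG\,E_q\subseteq E_{q+1}$ for all $a\ge0$ and $0\le q\le Q$;
3. $hj\in E_0$ and $b(E_Q)\subseteq h^P\mathcal O$.

*Proof.* Consider words $w=a_1\cdots a_l$ in the letters $0,\dots,P-1$, with weight $|w|=\sum_i(a_i+1)$. Define polynomials by $p_\varnothing=1$ and $p_{aw}=K^aGp_w$.

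*The example.* Let $\mathbb R^{d_1}$ have an orthonormal basis $(e_w)$ indexed by the words of length at most $\max(P,Q)$. Put $\ell_ae_w=e_{aw}$, or $0$ if $aw$ is too long. Set $H_a=\ell_a+\ell_a^\top$, $H_w=H_{a_1}\cdots H_{a_l}$ and $u=e_\varnothing$. Then $H_wu$ equals $e_w$ plus shorter words, so the vectors $H_wu$ form a basis. With $H(t)=\sum_at^aH_a$, define
$$L(t,X)=\delta\,\chi(t)\,\chi(\|X\|^2)\Big[t+h^P\langle ue_1^\top,X\rangle+\tfrac12\langle X,H(t)X\rangle\Big].$$
This loss belongs to $\mathcal F_k$ for a small $\delta>0$ independent of $h$ and $d_2$.

Put $\tau=(1-\beta)t/\delta$. Rename $\delta u$ as $u$ and $\delta^{a+1}(1-\beta)^{-a}H_a$ as $H_a$, which preserves the basis property. Near the origin we then have
$$\partial_tL=\delta+O(\|X\|^2),\qquad\nabla_XL=h^Pue_1^\top+H(\tau)X .$$
At every point, $\nabla_XL$ is a linear combination of $ue_1^\top$, $H(\tau)X$ and $X$.

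Consider the sequence
$$\hat y_j=\Big(\delta,\ h^P\sum_{|w|<P}h^{|w|}p_w(j)\,H_wu\,e_1^\top\Big).$$
The point $h(G\hat y)_j$ has $\tau=hj$. For small $h$ and $j\le h^{-1/2}$, the cutoffs equal $1$ near it, and the recursion for $p_w$ gives
$$\Psi(\hat y)_j-\hat y_j=O\big(h^{2P}(1+j)^{2P}\big).$$
For larger $j$ this difference is polynomially bounded, so its contribution to $\|\cdot\|_{\sqrt\beta}$ is smaller than any power of $h$. By (2.1), the $X$-part of $g$ is $h^P\gamma e_1^\top+O(h^{2P})$, uniformly in $d_2$, where
$$\gamma=\sum_{|w|<P}h^{|w|}b(p_w)H_wu .$$

*The algorithm.* Apply Lemma 2.2 with accuracy $O(h^{2P})$, and add $u$ to the spans. We obtain scalars $\tau_q$ and subspaces
$$T_0=\operatorname{span}(u),\qquad T_q=T_{q-1}+\operatorname{span}\big(H(\tau_q)v_q\big),\quad v_q\in T_{q-1},$$
together with $v\in T_Q$ such that $\gamma-v=O(h^P)$. Only words of length at most $\max(P,Q)$ occur. We may therefore identify $H_wu$ with $w$ and let $H_a$ act by prefixing $a$.

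The coordinates of $\gamma-v$ are polynomials in $h$, the $\tau_q$, and the coefficients expressing $v_q$ and $v$ in the given generators. By the fact in Section 1.5, all these scalars may be taken in the fraction field of some $\mathcal O=\mathbb R[[h^{1/N}]]$, with the coordinates of $\gamma-v$ in $h^P\mathcal O$. From now on spans are taken over this field.

*The modules.* Regard a function $\xi$ from words to $\mathcal O$ as a linear functional, and put
$$\pi(\xi)=\sum_{|w|<P}h^{|w|}\xi(w)p_w,\qquad E_q=\{\pi(\xi):\xi(T_q)=0\}+h^P\mathcal O[j].$$

The values $\xi(H(\tau_q)v_q)$, over all $\xi$ vanishing on $T_{q-1}$, form a submodule of $h^{-M}\mathcal O$ for some $M$. This submodule has one generator, and $E_{q-1}/E_q$ is a quotient of it. This proves property 1.

Property 2 is trivial for $a\ge P$. For $a<P$ and $\xi(T_q)=0$, define $\xi'(aw)=\xi(w)$, and let $\xi'$ vanish on all other words. Then $\xi'(u)=0$, and $\xi'(H(\tau_i)v_i)=\tau_i^a\xi(v_i)=0$ for $i\le\min(q+1,Q)$. Moreover, $\pi(\xi')\equiv h^{a+1}K^aG\pi(\xi)$ modulo $h^P$. This proves property 2.

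The indicator of the word $0$ gives $hG1\in E_0$. If $\xi(T_Q)=0$, then $b(\pi(\xi))=\xi(\gamma)=\xi(\gamma-v)\in h^P\mathcal O$. This proves property 3. ∎

The next identity is specific to momentum: $G$ and $K$ generate an operator of rank one. Its proof is in Appendix B.

**Lemma 3.5.** For every polynomial $p$,
$$\big(GK^2-2KGK+K^2G-G+3(1+\beta)G^2-2(1-\beta)^2G^3\big)p=\frac{4\,b(Gp)}{1-\beta}\,j .$$

*Proof of Theorem 3.1(b).* **Step 1: measuring progress.** Put $\varphi(p)=b(G^2p)$, and define $\nu(q)$ by $\varphi(E_q)=h^{\nu(q)}\mathcal O$.

Multiply the operator in Lemma 3.5 on the right by $G$. Each term becomes a product of operators $K^aG$ with $\sum(a+1)\le4$. Property 2 therefore gives
$$h^{\nu(q)+4}j\in E_{q+1}\subseteq E_q. \tag{3.3}$$
Since $\varphi(j)>0$, it follows that $\nu(q)\le\nu(q+1)\le\nu(q)+4$. Properties 2 and 3 give $\nu(0)\le1$ and $\nu(Q)\ge P-2$.

For an integer $s\in[0,P-2]$, let $q(s)$ be the first $q$ with $\nu(q)\ge s$, and put $F_s=E_{q(s)}$. Then $s\le\nu(q(s))\le s+4$.

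**Step 2: locating $F_s$.** The form $\langle p,p'\rangle=b(pp')$ is positive definite on real polynomials. The operator $G$ is self-adjoint for it, because $\beta^jG(j,i)$ is symmetric in $i$ and $j$. The polynomials $r_a=GK^aG^21$ have distinct degrees and satisfy $\langle r_a,p\rangle=\varphi(K^aGp)$.

By (3.3) and property 2,
$$h^{\nu(q)+a+6}r_a\in E_q,\qquad\langle r_a,E_q\rangle\subseteq h^{\nu(q)-a-1}\mathcal O .$$
Let $W_n$ be the $\mathcal O$-span of $r_0,\dots,r_{n-1}$. Let $\operatorname{pr}_n$ be the $\mathcal O$-linear extension of the real orthogonal projection onto their span. For every $n\ge1$ we obtain
$$h^{s+n+9}W_n\subseteq F_s,\qquad\operatorname{pr}_nF_s\subseteq h^{s-n}W_n. \tag{3.4}$$

**Step 3: one scale.** Let $\operatorname{len}$ denote real dimension divided by $N$, so that $\operatorname{len}(\mathcal O/h\mathcal O)=1$. For $s<t$, define
$$\lambda_m(s,t)=\operatorname{len}\frac{F_s}{F_t+h^mF_s}.$$
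The module $M=F_s/F_t$ is generated by $q(t)-q(s)$ elements, and $h^mM/h^{2m}M$ is a quotient of $M/h^mM$. Hence
$$\lambda_m(s,t)\le m\,\big(q(t)-q(s)\big),\qquad\lambda_{2m}(s,t)\le2\lambda_m(s,t). \tag{3.5}$$

Let $m\ge64$ be a power of two, $r=s+m$ and $t=s+2m$. Put
$$A=F_t+(F_r\cap h^mF_s),\qquad B=F_t+h^mF_r\subseteq A .$$
Since $(F_r+h^mF_s)/(F_t+h^mF_s)\cong F_r/A$, we have
$$\lambda_m(s,t)=\lambda_m(s,r)+\lambda_m(r,t)-\operatorname{len}(A/B).$$
By (3.4), $A\supseteq h^{r+n+9}W_n$ and $\operatorname{pr}_nB\subseteq h^{t-n}W_n$. Taking $n=m/8$ gives
$$\operatorname{len}(A/B)\ge n(m-2n-9)\ge m^2/16 .$$
Together with (3.5), this yields
$$\frac{\lambda_{2m}(s,t)}{2m}\le\frac{\lambda_m(s,r)}m+\frac{\lambda_m(r,t)}m-\frac m{16}. \tag{3.6}$$

**Step 4: all scales.** Choose $J$ with $R/8<2^J\le R/4$, so that $2^J\le P-2$. Partition $[0,2^J]$ into intervals $[s,t]$ of length $m=2^i$, and let $\Phi_i$ be the sum of $\lambda_m(s,t)/m$ over them.

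By (3.5), $\Phi_6\le Q$. By (3.6), $\Phi_{i+1}\le\Phi_i-2^J/32$ for $6\le i<J$. Since $\Phi_J\ge0$,
$$Q\ge\frac{(J-6)2^J}{32}\ge\frac{R(\log_2R-9)}{256}.\qquad∎$$

## 4 Unbounded Costs

### 4.1 Main Bound

**Theorem 4.1.** Fix $k\ge1$ and $C>0$.

(a) For real $R>k$, as $h\to0$,
$$Q_k(h,Ch^R)=(1+o(1))\,\Lambda\sum_{a\ge1}(R-ak)_+ .$$

(b) For real $R>0$, as $h\to0$ and uniformly in $n\ge R\Lambda$,
$$Q_k^{(n)}(h,Ch^R)=(1+o(1))\,\Lambda\sum_{a\ge0}(R-a)_+ .$$
The lower bound already holds for convex quadratic mini-batch losses.

(c) For fixed $h<h_*$, as $\varepsilon\to0$, we have $Q_k(h,\varepsilon)=\Theta(\log^2(1/\varepsilon))$. The same holds for $Q^{(n)}_k(h,\varepsilon)$, uniformly over $n$ with $\beta^n\le\varepsilon$.

### 4.2 Lower Bounds

**Proposition 4.2.** There is $c=c(\beta,k)\in(0,1)$ such that, for all $h<h_*$ and $\varepsilon>0$,
$$Q_k(h,\varepsilon)\ge\#\big\{(i,a):i\ge1,\ a\ge1,\ (1-\beta)\beta^i(ch^k)^a>4\varepsilon\big\},$$
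$$Q^{(n)}_k(h,\varepsilon)\ge\#\big\{(i,a):1\le i\le n,\ a\ge0,\ (1-\beta)\beta^i(h/4)^a>4\varepsilon\big\}.$$

*Proof.* Split $X$ into blocks $X_1,\dots,X_N\in\mathbb R^{M\times d_2}$, with enough blocks and rows to accommodate all pairs being counted. Let $T$ be the $M\times M$ tridiagonal matrix with diagonal entries $\frac12$ and adjacent entries $\frac14$. Then $0\preceq T\preceq I$. Put
$$\psi(Y)=Y_{11}+\tfrac12\langle Y,TY\rangle .$$
We will use $1\le G(i,i)\le1/(1-\beta)$ for $i\ge1$.

*Mini-batch case.* Take $N=n$, $L^{(n)}=0$, and $L^{(n-i)}=\psi(X_i)$ for $i\ge1$. Only batch $n-i$ acts on block $i$. Hence $y_i^*$ is supported in that block, where it equals $\eta_ie_1^\top$ with
$$\eta_i=\big(I-hG(i,i)T\big)^{-1}e_1 .$$
The Neumann series converges and has nonnegative terms. Coordinate $a+1$ of $\eta_i$ is therefore at least $(h/4)^a$.

*Full-batch case.* Take
$$L(t,X)=(1-\beta)t+\delta h^{k+1}\sum_{i=1}^N\chi(t/h-i)\,\chi\big(\|X_i/h\|^2\big)\,\psi(X_i/h). \tag{4.1}$$
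The summands have disjoint supports, so $L\in\mathcal F_k$ for some $\delta=\delta(\beta,k)\le(1-\beta)/5$.

Let every $y_i$ have $t$-part $1-\beta$. For $1\le i\le N$, let its block $i$ be $\eta_ie_1^\top$, where
$$\eta_i=\delta h^k\big(I-\delta h^kG(i,i)T\big)^{-1}e_1 ,$$
and let all other entries vanish. The point $h(Gy)_i$ has $t=ih$. For $1\le i\le N$ it also has $\|X_i/h\|=G(i,i)\|\eta_i\|\le\frac14$. Near this point only the $i$th summand of (4.1) is present, and its cutoffs equal $1$. Hence $\Psi(y)=y$, so $y=y^*$. Coordinate $a$ of $\eta_i$ is at least $(ch^k)^a$, with $c=\delta/4$.

*Counting queries.* In both cases Lemma 2.2 applies, with block $i$ of $\gamma$ equal to $(1-\beta)\beta^i\eta_i$. Each pair in $\mathcal S$ involves one block. Its matrix is tridiagonal on that block, and its vector is a multiple of the block's first basis vector.

If $n_i$ of the $Q$ pairs involve block $i$, then $S_Q$ is supported on the first $n_i$ coordinates of that block. Every coordinate of $\gamma$ larger than $4\varepsilon$ must lie in this support. There are thus at most $\sum_in_i\le Q$ such coordinates. ∎

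For $\varepsilon=Ch^R$ and each fixed $a$, the two sets contain $(R-ak)_+\Lambda+O(1)$ and $(R-a)_+\Lambda+O(1)$ values of $i$, respectively. For fixed $h$, they contain the lattice points of a triangle with legs of order $\log(1/\varepsilon)$. This proves all the lower bounds in Theorem 4.1.

**Remark 4.3.** Access to higher derivatives does not make the cost in (a) bounded. In (4.1), take scalar blocks and replace $\psi(X_i/h)$ by $\sigma_iX_i/h$, with independent random signs $\sigma_i$. Coordinate $i$ of $g$ is then $\sigma_i(1-\beta)\beta^i\delta h^k$.

Even the whole germ of $L$ at a point reveals at most one sign. If a coordinate of magnitude greater than $Ch^R$ has an unseen sign, the success probability is at most $\frac12$. So $(R-k)\Lambda-O(1)$ such queries are necessary.

### 4.3 Upper Bounds

*Proof of the upper bounds in Theorem 4.1(b) and (c).* We iterate $\Psi$ on windows of increasing length. Choose $\omega\in(\beta,\sqrt\beta)$ with $\rho:=h\kappa_\omega<1$, and put $\mu=\omega^2/\beta\in(\beta,1)$. Since $\kappa_{\beta/\omega}=\kappa_\omega$, (2.1) gives, for every $N\ge0$,
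$$\sum_{j\ge N}\omega^j\|y_j^*\|\le\mu^N\|y^*\|_{\beta/\omega}\le C_0\mu^N,\qquad C_0=\frac1{(1-\beta/\omega)(1-\rho)}.$$

Given $\eta\in(0,1)$, let $J$ be the least integer with $\rho^J\le\eta$. Start from $y=0$. For $a=J-1,\dots,0$, replace $y$ by the first
$$N_a=\Big\lceil\frac{\log(\rho^a/\eta)}{\log(1/\mu)}\Big\rceil$$
entries of $\Psi(y)$, followed by zeros. This costs $N_a$ queries and changes the error $e=\|y-y^*\|_\omega$ to at most $\rho e+C_0\eta\rho^{-a}$. The final output therefore satisfies $\|b(y)-g\|\le C_0(J+1)\eta$.

For (c), take $\omega$ close to $\sqrt\beta$ and $\eta=\varepsilon^2$. Then $\sum_aN_a=O(\log^2(1/\varepsilon))$.

For (b), fix $\omega$ and $R'>R$, and take $\eta=h^{R'}$. As $h\to0$, both $J$ and $C_0$ stay bounded, and
$$\sum_aN_a\le\frac{\log(1/h)}{\log(1/\mu)}\sum_{a\ge0}(R'-a)_++O(1).$$
Now let $R'\downarrow R$ and $\omega\downarrow\beta$. ∎

Each of these passes gains one power of $h$. For part (a), a pass must gain $k$ powers. We achieve this by defect correction [St]: we run HB backward from an approximate buffer, and correct the buffer using a Taylor model of the loss. Appendix C gives the proof.

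## 5 Concluding Remarks

The tree expansion of [CS] can be replaced by $O(R\log R)$ gradient evaluations, and no method improves on this by more than a constant factor. Bounded cost is impossible with one derivative fewer, and it is impossible for mini-batches.

Our full-batch examples are infinitely differentiable with bounded derivatives, so they satisfy the hypotheses of [CS, Section 2.1]. The bounds also limit the trajectory guarantee of [CS, Section 5.2]. A memoryless iteration that stays within $O(h^R)$ of HB on the invariant manifold computes $g$ to order $R-1$ in its first step.

The results concern unrestricted dimension and exact arithmetic. We have not optimized the constants in Theorem 3.1, and we make no claim about numerical stability, since running HB backward amplifies rounding errors.

## Appendix A. Proof of Lemma 2.2

Rotate the example by a Haar-distributed orthogonal map $U$. The algorithm then faces $L\circ U^\top$, and its target is $Ug$. Denote its queries by $\theta_1,\dots,\theta_Q$ and its output by $\theta_{Q+1}$.

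For large $d_2$, we construct independent standard Gaussian matrices $\Gamma_q\in\mathbb R^{d_1\times d_2}$ together with the spaces $S_q$. Let $Z_q\subseteq\mathbb R^{d_2}$ be the span of the rows of $\Gamma_1,\dots,\Gamma_q$, and put
$$V_q=\mathbb R\times\big(S_q\otimes e_1+\mathbb R^{d_1}\otimes Z_q\big).$$
After step $q$, we will have revealed the algorithm's random seed, the matrices $\Gamma_i$ and points $U^\top\theta_i$ for $i\le q$, and the restriction $U|_{V_q}$. We maintain two properties: this information determines the first $q$ answers, and $U$ is conditionally uniform among orthogonal maps with the revealed restriction.

The information after step $q-1$ determines $\theta_q$. The component of $U^\top\theta_q$ in $V_{q-1}^\perp$ has known length and, if nonzero, a uniform direction. Using fresh randomness, choose a standard Gaussian $\Gamma_q$ whose projection onto $V_{q-1}^\perp$ has this direction. If the component is zero, choose $\Gamma_q$ independently. In either case $\Gamma_q$ is independent of the earlier information.

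The $X$-part of $U^\top\theta_q$ is now $v_qe_1^\top$ plus a matrix with rows in $Z_q$, for some $v_q\in S_{q-1}$. By assumption 1, the $X$-part of the gradient there is $(B_qv_q+c_q)e_1^\top$ plus a matrix with rows in $Z_q$. Define $S_q$ as in the statement. Both the point and its gradient lie in $V_q$. Revealing first $U^\top\theta_q$ and $\Gamma_q$, and then $U|_{V_q}$, preserves the two properties. For the output we only construct $\Gamma_{Q+1}$ and $v_{Q+1}\in S_Q$.

The projection of $e_1$ onto $Z_{Q+1}$ has expected squared length $d_1(Q+1)/d_2$. For large $d_2$, there is thus an outcome on which the algorithm succeeds and $\operatorname{dist}(e_1,Z_{Q+1})\ge\frac12$. On it, choose $\zeta\perp Z_{Q+1}$ with $\zeta_1=1$ and $\|\zeta\|\le2$. The $X$-part of $U^\top\theta_{Q+1}$ is within $2\varepsilon$ of $\gamma e_1^\top$. Multiplying on the right by $\zeta$ gives $\|v_{Q+1}-\gamma\|\le4\varepsilon$. ∎

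## Appendix B. Proof of Lemma 3.5

Let $(Sp)(j)=p(j+1)$, and let $Ep$ be the constant polynomial $p(0)$. By (2.2), $\Delta G=I$ and $G\Delta=I-E$. Also $EK=0$. The operator $D=[K,\Delta]=\beta S-S^{-1}$ commutes with $\Delta$ and satisfies
$$[K,D]=\Delta-(1+\beta),\qquad D^2=\Delta^2-2(1+\beta)\Delta+(1-\beta)^2 .$$
We have $GDG=GK-(I-E)KG=[G,K]$. Taking another commutator gives
$$GK^2-2KGK+K^2G=[GDG,K]=2GDGDG-G+(1+\beta)G^2 .$$
Next, $GD=GD\Delta G=G\Delta DG=DG-EDG$, so
$$GDGDG=GD^2G^2-GDEDG^2=G-2(1+\beta)G^2+(1-\beta)^2G^3-GDEDG^2 .$$
The operator in the lemma therefore equals $-2GDEDG^2$.

For $x=G^2p$ we have $x(0)=0$ and $(\Delta x)(0)=(Gp)(0)=0$. Hence $\beta x(1)=-x(-1)$, and (2.2) gives
$$(Dx)(0)=-2x(-1)=\frac{2b(Gp)}{1-\beta}.$$
Since $GD1=-j$, the identity follows. ∎

## Appendix C. Proof of the Upper Bound in Theorem 4.1(a)

Here $\tilde O$ hides constants and powers of $\log(1/h)$, uniformly on $\mathcal F_k$. All window lengths $N$ are $O(\log(1/h))$. Let $f=\nabla L$, and let $\tilde f$ be its Taylor polynomial at $0$ of degree $k-1$.

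Put $m_j^*=\sum_{i\ge j}\beta^{i-j}y^*_i$, so that $g=(1-\beta)m_0^*$. Taking $\omega=1-1/\log(1/h)$ in (2.1) gives
$$\|m_N^*\|\le\omega^{-N}\|y^*\|_\omega=\tilde O(1).$$

For $\phi\in\{f,\tilde f\}$ and $w$ in a ball of radius $\tilde O(1)$, consider the system
$$x_j=h\sum_{i<N}G(j,i)\phi(x_i)+hG(j,N)w,\qquad0\le j<N. \tag{C.1}$$
Since $G(j,i)\le\beta^{(i-j)_+}/(1-\beta)$, the right side is a $\tilde O(h)$-contraction on the unit ball of the maximum norm. Its solution satisfies $x_j=\tilde O(h)$. Define
$$M_l^\phi(w)=\sum_{l\le i<N}\beta^{i-l}\phi(x_i)+\beta^{N-l}w,\qquad0\le l\le N .$$
The history equation gives $M^f_l(m_N^*)=m_l^*$.

**Lemma C.1.** Uniformly in $l$ and $w$:

1. $M^f_l-M^{\tilde f}_l=\tilde O(h^k)$;
2. $\beta^{l-N}\nabla M_l^\phi=I+\tilde O(h)$;
3. $\beta^{l-N}\nabla\big(M^f_l-M_l^{\tilde f}\big)=\tilde O(h^k)$;
4. for each fixed $s$, $M_l^{\tilde f}(w)$ can be computed within $\tilde O(h^s)$ from $O(1)$ queries.

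*Proof.* At distance $\tilde O(h)$ from the origin, $f-\tilde f=\tilde O(h^k)$ and $\nabla f-\nabla\tilde f=\tilde O(h^{k-1})$. The two solutions of (C.1) therefore differ by $\tilde O(h^{k+1})$, which gives claim 1.

The matrices $J_j=\beta^{j-N}\partial x_j/\partial w$ satisfy
$$J_j=h\sum_{i<N}\beta^{j-i}G(j,i)\nabla\phi(x_i)J_i+h\beta^{j-N}G(j,N)I,$$
and $\beta^{j-i}G(j,i)\le1/(1-\beta)$. Hence $J_j=O(h)$, and its values for $f$ and $\tilde f$ differ by $\tilde O(h^{k+1})$. Claims 2 and 3 follow from
$$\beta^{l-N}\nabla M^\phi_l=I+\sum_{l\le i<N}\nabla\phi(x_i)J_i .$$

For claim 4, apply $\lceil s\rceil$ fixed point iterations to (C.1), starting from zero. Suppose that all current $x_j$ lie in the span of $O(1)$ known orthonormal vectors $v_i$. Then all $\tilde f(x_j)$ are known combinations of the $O(1)$ vectors $\nabla^af(0)[v_{i_1},\dots,v_{i_a}]$ with $a<k$. Since $\nabla^af$ is Lipschitz, a finite difference with $2^a$ queries gives each of these within $h^s$. The computed vectors and $w$ span the next iterates, so the dimension remains $O(1)$. One further evaluation of this kind gives $M_l^{\tilde f}(w)$. ∎

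**A first estimate.** For $l=O(\log(1/h))$, take the window $N=l+\lceil k\Lambda\rceil$. Claims 1 and 2 give $M_l^{\tilde f}(0)=m_l^*+\tilde O(h^k)$. Thus $O(1)$ queries determine $m_l^*$ within $\tilde O(h^k)$.

**One pass.** Suppose we know $m=m_0^*+\tilde O(h^r)$ with $r>0$. Take $N=\lceil r\Lambda\rceil$, so that $\beta^N$ is of order $h^r$. By claim 2, the map
$$w\mapsto w-\beta^{-N}\big(M_0^f(w)-m\big)$$
is a contraction of a ball of radius $\tilde O(1)$ around $m_N^*$. So $M^f_0(w)=m$ for some $w=\tilde O(1)$.

The corresponding $x_j$ and $m_j=M^f_j(w)$ satisfy
$$x_0=0,\quad m_0=m,\qquad m_{j+1}=\frac{m_j-f(x_j)}\beta,\qquad x_{j+1}=x_j+hm_{j+1}.$$
This recursion computes $w=m_N$ exactly with $N$ queries.

Obtain $\tilde w=m_N^*+\tilde O(h^k)$ from the first estimate, and put
$$m'=m+M_0^{\tilde f}(\tilde w)-M_0^{\tilde f}(w).$$
Writing $\mathcal E=M_0^{\tilde f}-M_0^f$, claims 2 and 3 give
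$$m'-m_0^*=\big[M_0^{\tilde f}(\tilde w)-M_0^{\tilde f}(m_N^*)\big]+\big[\mathcal E(m_N^*)-\mathcal E(w)\big]=\tilde O(h^{r+k}).$$
By claim 4, $m'$ can be computed to this accuracy with $O(1)$ further queries. A pass thus improves the order from $r$ to $r+k$ at cost $r\Lambda+O(1)$.

**All passes.** Fix $R'>R$, and let $J$ be the largest integer with $R'-Jk>0$. Since $R'-Jk\le k$, the first estimate gives $m_0^*$ within $\tilde O(h^{R'-Jk})$. Run passes with $r=R'-ak$ for $a=J,\dots,1$. The final error is $\tilde O(h^{R'})\le Ch^R$ for small $h$, and the total cost is
$$\Lambda\sum_{a\ge1}(R'-ak)_++O(1).$$
Letting $R'\downarrow R$ completes the proof. ∎
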